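# Biased Density Estimation for Strongly Mixing Sequences with a Vanishing Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded density on $[0,1]$ is estimated from a strongly mixing biased sample, with no condition on joint densities. For a known weight with a zero of order $b\ge0$ and Besov balls with $s>1/p$, we find the minimax mean integrated squared error up to constants, outside one critical line. This is done under exponential mixing and under polynomial mixing of order $a>2$. If the zero is weak, dependence does not affect the rate. If it is strong, exponential mixing costs a power of $\ln n$, and polynomial mixing replaces $b$ by $b+(1+b)/a$. Outside the critical line, a wavelet thresholding estimator attains the optimal adaptive rate, except that its bound has an extra logarithm for weak zeros under polynomial mixing.

## 1. Introduction

Let $Z_1,\dots,Z_n$ have the common density
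$$g=wf/\mu,\qquad \mu=\int_0^1wf,\tag{1.1}$$
where the weight $w$ is known and the density $f$ on $[0,1]$ is to be estimated. Chesneau [1] studied this problem for stationary sequences whose strong mixing coefficients satisfy $\alpha_m\le\gamma e^{-cm^\theta}$. He assumed that $f$ and the joint densities of $(Z_0,Z_m)$ are bounded, and that $w$ is bounded above and away from zero. His main theorem bounds the mean integrated squared error (MISE) of a hard thresholding estimator over a Besov ball $B^s_{p,r}(M)$ by a multiple of
$$\big((\ln n)^{1+1/\theta}/n\big)^{2s/(2s+1)}.\tag{1.2}$$

A later general theorem for exponentially mixing data [2] has $\ln n$ in place of $(\ln n)^{1+1/\theta}$, and [3] treats multivariate biased data. The rate $n^{-2s/(2s+1)}$ is attained adaptively for independent biased data with a weight bounded away from zero [4], and for directly observed $\beta$-mixing data [5, 6].

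A lower bound on $w$ excludes the basic example of length bias, $w(x)\propto x$. The closest work on such degeneracy concerns regression with independent data and a vanishing design density. There Gaïffas [7] studied pointwise adaptation, and Antoniadis, Pensky and Sapatinas [8] found an elbow in the global rate over Besov balls. We know of no earlier minimax result for (1.1) that combines a vanishing weight with dependence.

We remove the two-sided bounds on $w$ and the condition on joint densities, and we also allow $\alpha_m\le\gamma m^{-a}$ with $a>2$. Put $1/a=0$ in the exponential case and $1/\theta=0$ in the polynomial case, and set
$$s'=s+\frac12-\frac1p,\qquad b_*=b+\frac{1+b}{a},\qquad \Lambda_n=(\ln n)^{1+1/\theta}.$$
For bounded $f$, $s>1/p$ and $w(x)\asymp|x-x_0|^b$, our results are as follows.

| Regime | Minimax MISE | Bound for our adaptive estimator |
|---|---|---|
| $b_*s<s'$ | $n^{-2s/(2s+1)}$ | the same under exponential mixing; $(\ln n/n)^{2s/(2s+1)}$ under polynomial mixing |
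| $b_*s>s'$ | $\big((\ln n)^{1/\theta}/n\big)^{2s'/(2s'+b_*)}$ | $(\Lambda_n/n)^{2s'/(2s'+b_*)}$, which no adaptive estimator improves |
| $b=1$, $p=2$, exponential mixing | $(\Lambda_n/n)^{2s/(2s+1)}$ | the same |

Thus the logarithm in (1.2) can be removed under the assumptions of [1]. For length bias and $p=2$, however, (1.2) is exactly the minimax rate in our model.

Bias and dependence also interact in the exponent. Take $p=2$ and $(a-1)/(a+1)<b<1$. Neither the zero of $w$ alone nor polynomial mixing alone changes the classical rate, but together they slow it by a power of $n$. The reason is that a mixing condition permits long stays in the regions that the weight makes rare.

Our proofs use the piecewise polynomial multiresolution of Alpert [9], penalized selection of coefficients as in Birgé and Massart [10], and the random signs argument of Rio [11, Chapter 1]. They also use medians of block means; see [12, 13] for these under mixing. The lower bound for adaptation follows the two-point method of Lepski [14] and Brown and Low [15]. Processes that linger in rare states go back at least to [16].

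Section 2 states the assumptions. Section 3 builds wavelets fitted to $w$, and Section 4 defines the estimators. The results are in Section 5 and the proofs in Section 6.

## 2. Assumptions on the Model

The process $(Z_m)_{m\in\mathbb Z}$ is strictly stationary with marginal density (1.1). Let $\alpha_m$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(Z_k,k\le0)$ and $A'\in\sigma(Z_k,k\ge m)$. We assume $\alpha_m\le\bar\alpha(m)$ for $m\ge1$, in one of two cases:

- **(E)** $\bar\alpha(m)=\gamma e^{-cm^\theta}$, with $\gamma,c,\theta>0$;
- **(P)** $\bar\alpha(m)=\gamma m^{-a}$, with $\gamma>0$ and $a>2$.

We keep the conventions $1/a=0$ under (E) and $1/\theta=0$ under (P).

The weight is nonnegative and normalized by $\int_0^1w=1$. For some $b\ge0$ and $c_0>0$,
$$\big|\{x:w(x)<c_0t^b\}\big|\le t\qquad(0<t\le1),\tag{2.1}$$
where $|\cdot|$ is Lebesgue measure. The case $b=0$ means $w\ge c_0$ almost everywhere. Neither the regularity of $w$ nor the number of its zeros is restricted.

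For some $B>1$,
$$f\le B.\tag{2.2}$$
The function $\bar\alpha$ and the constants $b,c_0,B$ are known. Some lower bounds, and nothing else, require an actual zero of order $b$:
$$w(x)\le C_0|x-x_0|^b\quad\text{near some }x_0\in[0,1].\tag{2.3}$$

Taking $t=1/(2B)$ in (2.1) gives $\mu_0\le\mu\le B$, with $\mu_0=c_0(2B)^{-b}/2$. Hence $u=f/\mu=g/w$ satisfies
$$0\le u\le U:=B/\mu_0,\qquad \int_0^1u\ge1/B.$$

## 3. Wavelets and Besov Balls

Fix an integer $N\ge1$. Let $0<s<N$ and $1\le p,r\le\infty$. With $\omega_N$ the modulus of smoothness of order $N$, the ball $B^s_{p,r}(M)$ consists of the functions satisfying
$$\Big(\int_0^1\big(t^{-s}\omega_N(f,t)_p\big)^r\frac{dt}t\Big)^{1/r}\le M,$$
with a supremum when $r=\infty$. For sufficiently regular wavelets, each ball of [1] lies in a ball of this form.

We use a standard consequence of Whitney's theorem [17]. If $f\in B^s_{p,r}(M)$, then for each $j\ge0$ there is a function $Q$, equal to a polynomial of degree $<N$ on each dyadic interval of length $2^{-j}$, such that
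$$\|f-Q\|_p\le CM2^{-js}.\tag{3.1}$$

Our analysing wavelets avoid the points where $w$ is locally small. For a dyadic interval $I\subset[0,1)$, put
$$m_I=\sup\{t:|I\cap\{w\ge t\}|\ge|I|/2\},\qquad E_I=I\cap\{w\ge m_I\}.$$
Then $|E_I|\ge|I|/2$. Let $(q_v)_{v<N}$ be an orthonormal basis of the polynomials of degree $<N$ in $L^2(E_I)$, and put
$$K_I(x,y)=\sum_vq_v(x)q_v(y)\mathbb 1_{E_I}(y).$$
Let $I^*$ be the parent of $I$, and $w_I=\min(m_I,m_{I^*})$. For $I=[0,1)$, take $K_{I^*}=0$ and $w_I=m_I$.

An index of level $j$ is a pair $\lambda=(I,v)$ with $|I|=2^{-j}$ and $0\le v<N$. Let $\phi_\lambda$ be the normalized Legendre polynomial of degree $v$ on $I$, extended by zero. Define
$$\psi_\lambda(y)=\int_I\phi_\lambda(x)\big(K_I(x,y)-K_{I^*}(x,y)\big)\,dx,\qquad \beta_\lambda=\int_0^1u\psi_\lambda.$$
The functions $\phi_\lambda$ of a given level are orthonormal.

Rank the $2^j$ intervals of level $j$ by increasing $w_I$, breaking ties arbitrarily. For $0\le i\le j$, we always write
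$$l=j-i,\qquad d=2^l.$$
The *group* $G_{j,i}$ consists of the indices whose interval has rank in $(d/2,d]$. The groups partition level $j$, and $Nd/2\le|G_{j,i}|\le Nd$. We write $z_A$ for the restriction of a vector $z$ to $A$, and $|z|_q$ for its $\ell_q$ norm.

## 4. Estimators

Put $h_\lambda=\psi_\lambda/w$, with $0/0=0$, so that $\mathbb Eh_\lambda(Z_0)=\beta_\lambda$. We use two preliminary estimators of $\beta_\lambda$.

- $\bar Y_\lambda$ is the mean $n^{-1}\sum_{m=1}^nh_\lambda(Z_m)$.
- For odd $D$, cut the first $2Dn'$ observations into $2D$ consecutive blocks of length $n'=\lfloor n/(2D)\rfloor$. Then $Y^{[D]}_\lambda$ is the median of the means of $h_\lambda$ over the $D$ odd-numbered blocks, clipped to $[-U\|\psi_\lambda\|_1,U\|\psi_\lambda\|_1]$.

Call $G=G_{j,i}$ *active* if
$$2^{j+ib}\le n(\ln n)^{-1-6/\theta}.\tag{4.1}$$
On the other groups we set $\hat\beta_G=0$. On active groups we use one of the two rules below. Write
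$$\sigma_i^2=2^{ib_*}(1+i)^{1/\theta}/n.$$

**The constrained rule (nonadaptive).** Take $Y=Y^{[5]}$. Let $\hat\beta_G$ minimize $|Y_G-z|_4$ subject to $|z|_p\le M'2^{-js'}$, where $M'$ is the constant of Lemma 6.1.

**The thresholding rule (adaptive).** Under (E), take $Y=\bar Y$. Under (P), take $Y=Y^{[D]}$, with $D$ the least odd integer $\ge4\ln n$. Put
$$\rho_{j,i}^2=\begin{cases}\kappa\big(d^{1/2}\sigma_i^2+2^{ib}\Lambda_n/n\big)&\text{under (E)},\\ \kappa\,d^{1/2}\sigma_i^2\ln n&\text{under (P)},\end{cases}\tag{4.2}$$
with $\kappa$ as in Proposition 6.4. Let $\hat A\subset G$ minimize
$$|Y_{G\setminus A}|_2^2+3\rho_{j,i}^2|A|^{1/2},$$
and set $\hat\beta_\lambda=Y_\lambda\mathbb 1_{\{\lambda\in\hat A\}}$. This rule keeps the largest coefficients of the group, so it can be computed by sorting. It does not use $s,p,r$ or $M$.

In both cases, let $\hat u=\sum_\lambda\hat\beta_\lambda\phi_\lambda$, let $\tilde u$ be $\hat u$ clipped to $[0,U]$, and put
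$$\hat f=\tilde u\Big/\max\Big(\int_0^1\tilde u,\ \frac1B\Big).\tag{4.3}$$
The constrained rule gives $\hat f^C$ and the thresholding rule gives $\hat f^H$.

## 5. Results

Fix $w$ satisfying (2.1), and fix case (E) or (P). Let $\mathcal M$ be the set of laws of processes that satisfy the mixing bound, (1.1) and (2.2), with $f\in B^s_{p,r}(M)$. Here $0<s<N$, $1\le p,r\le\infty$ and $M>0$. Put
$$R_n(\hat f)=\sup_{\mathcal M}\mathbb E\|\hat f-f\|_2^2.$$
All statements are for large $n$. Constants in $\lesssim$ and $\gtrsim$ depend only on the fixed parameters, and not on $n$, $j$, $i$ or the law in $\mathcal M$.

**Theorem 5.1 (upper bound for $\hat f^C$).**

1. If $b_*s<s'$ and $s>2/p-1$, then $R_n(\hat f^C)\lesssim n^{-2s/(2s+1)}$.
2. If $b_*s>s'$ and $s>1/p$, then $R_n(\hat f^C)\lesssim\big((\ln n)^{1/\theta}/n\big)^{2s'/(2s'+b_*)}$.

**Theorem 5.2 (upper bound for $\hat f^H$).**

1. If $b_*s<s'$ and $s>2/p-1$, then $R_n(\hat f^H)\lesssim n^{-2s/(2s+1)}$ under (E), and $R_n(\hat f^H)\lesssim(\ln n/n)^{2s/(2s+1)}$ under (P).
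2. If $b_*s>s'$ and $s>1/p$, then $R_n(\hat f^H)\lesssim(\Lambda_n/n)^{2s'/(2s'+b_*)}$.
3. If $b_*s=s'$ and $s>1/p$, then $R_n(\hat f^H)\lesssim(\ln n)^2(\Lambda_n/n)^{2s/(2s+1)}$. Under (E) with $p=2$, so that $b=1$, the factor $(\ln n)^2$ can be omitted.

For $b=0$ and (E), part 1 covers the whole range of [1, Theorem 5.2], namely $p\ge2$ or $s>1/p$. It has no logarithm and needs no condition on joint densities.

**Theorem 5.3 (lower bounds).** Every estimator $\hat f$ satisfies $R_n(\hat f)\gtrsim n^{-2s/(2s+1)}$. If (2.3) holds and $s>1/p$, every estimator also satisfies the following.

1. If $b_*s>s'$, then $R_n(\hat f)\gtrsim\big((\ln n)^{1/\theta}/n\big)^{2s'/(2s'+b_*)}$.
2. Let $b_*s>s'$ and $\zeta>0$. Suppose that the MISE of $\hat f$ is $O(n^{-\zeta-2s'/(2s'+b_*)})$, uniformly over the laws in $\mathcal M$ with $f\equiv1$. Then $R_n(\hat f)\gtrsim(\Lambda_n/n)^{2s'/(2s'+b_*)}$.
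3. Under (E) with $b=1$ and $p=2$, we have $R_n(\hat f)\gtrsim(\Lambda_n/n)^{2s/(2s+1)}$.

If $b\ge1$ and $w$ is bounded, parts 1 and 2 remain true when $\mathcal M$ is restricted to processes whose joint densities of $(Z_0,Z_m)$, $m\ge1$, are bounded by a suitable constant.

The hypothesis of part 2 holds for any estimator that is minimax, even up to logarithms, at one smoothness $s_1\in(s,N)$. Indeed, the minimax exponent $\min\{2s/(2s+1),\,2s'/(2s'+b_*)\}$ is strictly increasing in $s$. So the extra $\ln n$ in Theorem 5.2(2) is the exact cost of adaptation.

We do not determine the power of the logarithm on the rest of the line $b_*s=s'$. We also do not claim that the logarithm under (P) in Theorem 5.2(1) is necessary.

## 6. Proofs

### 6.1. Auxiliary Results

**Lemma 6.1.** Let $\lambda\in G_{j,i}$.

1. We have $|\psi_\lambda|\lesssim2^{j/2}$, $\|\psi_\lambda\|_1\lesssim2^{-j/2}$, and $w\gtrsim2^{-ib}$ wherever $\psi_\lambda\ne0$. At any point, at most $2N$ of the $\psi_\lambda$ of level $j$ are nonzero.
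2. We have $u=\sum_j\sum_{\lambda\text{ of level }j}\beta_\lambda\phi_\lambda$ in $L^2$.
3. We have $|\beta_\lambda|\lesssim2^{-j/2}$. If $f\in B^s_{p,r}(M)$, the coefficients of level $j$ have $\ell_p$ norm at most $M'2^{-js'}$, where $M'$ depends only on the fixed parameters.

*Proof.* (1) The Remez inequality [18] gives $\sup_I|Q|\le C_N\sup_F|Q|$ whenever $\deg Q<N$, $F\subset I$ and $|F|\ge|I|/4$. By Markov's inequality, it applies to
$$F=\Big\{x\in E_I:Q(x)^2\le4|I|^{-1}\int_{E_I}Q^2\Big\}.$$
Hence $|K_I|\lesssim|I|^{-1}$ on $I\times I$, and $|\psi_\lambda|\lesssim2^{j/2}$. The function $\psi_\lambda$ vanishes outside $E_I\cup E_{I^*}$. This set lies in $I^*$, and $w\ge w_I$ on it.

It remains to bound $w_I$ from below. Suppose that $k$ intervals of level $j\ge1$ have $w_I<t$. They have at least $k/2$ distinct parents, and each parent meets $\{w<t\}$ in measure greater than $2^{-j-1}$. Thus $|\{w<t\}|>k2^{-j-2}$, and this also holds for $j=0$. By (2.1), the $k$th smallest $w_I$ is at least $c_0(k2^{-j-2})^b$. Now take $k>d/2$.

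(2) The sum over levels $j\le J$ telescopes to the function $T_Ju$ that equals $\int K_I(\cdot,y)u(y)\,dy$ on each $I$ of level $J$. The operators $T_J$ are uniformly bounded on $L^2$, and they fix the dyadic step functions of level at most $J$. Therefore $T_Ju\to u$.

(3) The first bound follows from $u\le U$, and it settles level $0$. For $j\ge1$, $\psi_\lambda$ is orthogonal to the polynomials of degree $<N$. Take $Q$ from (3.1), for $u$ and level $j-1$. Hölder's inequality gives
$$|\beta_\lambda|\lesssim2^{j(1/p-1/2)}\|u-Q\|_{L^p(I^*)}.$$
Taking the $\ell_p$ norm completes the proof. ∎

We use the classical inequality
$$|\mathrm{Cov}(\xi,\xi')|\le4\bar\alpha(m)\|\xi\|_\infty\|\xi'\|_\infty\tag{6.1}$$
for functions of observations separated in time by at least $m$; see [11]. Put
$$\mathcal L(x)=(1+x)^{1/a}(\ln(e+x))^{1/\theta}.$$

**Proposition 6.2.** Let $G=G_{j,i}$, let $T$ be a set of consecutive times, and put $S_\lambda=\sum_{m\in T}h_\lambda(Z_m)$. For every nonzero $z\in\mathbb R^G$,
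$$\mathrm{Var}\sum_{\lambda\in G}z_\lambda S_\lambda\lesssim|T|\,2^{ib}|z|_2^2\,\mathcal L\big(2^{j+ib}|z|_\infty^2/|z|_2^2\big).\tag{6.2}$$
Moreover,
$$\Big(\sum_{\lambda\in G}(\mathrm{Var}\,S_\lambda)^2\Big)^{1/2}\lesssim|T|\,n\,d^{1/2}\sigma_i^2.\tag{6.3}$$

*Proof.* Let $H=\sum z_\lambda h_\lambda$. By Lemma 6.1,
$$\mathbb EH(Z_0)^2=\int\Big(\sum z_\lambda\psi_\lambda\Big)^2\frac uw\lesssim2^{ib}|z|_2^2,\qquad \|H\|_\infty^2\lesssim2^{j+2ib}|z|_\infty^2.$$
Put $x=2^{j+ib}|z|_\infty^2/|z|_2^2$. By Cauchy–Schwarz and (6.1), the covariance at lag $m\ge1$ is $\lesssim2^{ib}|z|_2^2\min(1,x\bar\alpha(m))$ in absolute value.

We have $1+\sum_m\min(1,x\bar\alpha(m))\lesssim\mathcal L(x)$. To see this, split the sum at $(2c^{-1}\ln(e+x))^{1/\theta}$ under (E), and at $(1+x)^{1/a}$ under (P). This proves (6.2).

Now let $A$ consist of the $k$ indices with the largest variances. Apply (6.2) to a vector of independent random signs on $A$, and average over the signs. This gives
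$$\sum_{\lambda\in A}\mathrm{Var}\,S_\lambda\lesssim k|T|\,2^{ib}\mathcal L(2^{i(1+b)}d/k).$$
Since $\mathcal L(xy)\lesssim\mathcal L(x)\mathcal L(y)$, the $k$th largest variance is $\lesssim|T|\,n\sigma_i^2\mathcal L(d/k)$. Finally, $\sum_{k\le Nd}\mathcal L(d/k)^2\lesssim d$, because $2/a<1$. ∎

**Proposition 6.3.** Let $v_\lambda$ be the variance of the mean of $h_\lambda$ over a block of length $n'$. For $x\ge1$,
$$\mathbb P\big(|Y^{[D]}_\lambda-\beta_\lambda|>x\sqrt{v_\lambda}\big)\le(2/x)^D+D\bar\alpha(n').\tag{6.4}$$
Moreover, $\mathbb E|Y^{[5]}_G-\beta_G|_4^4\lesssim d\sigma_i^4$ for $G=G_{j,i}$.

*Proof.* Let $\xi_\nu$ be the indicator that the $\nu$th retained block mean differs from $\beta_\lambda$ by more than $x\sqrt{v_\lambda}$. Then $\mathbb E\xi_\nu\le x^{-2}$. Clipping does not increase the error, so the event in (6.4) implies $\sum\xi_\nu>D/2$. For independent copies $\xi^*_\nu$, this last event has probability at most $(2/x)^D$.

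Replace the $\xi_\nu$ by their copies one at a time, starting from the last. At step $\nu$, the probability changes by the covariance of $\xi_\nu$ with the indicator of
$$\Big\{\sum_{k<\nu}\xi_k+\sum_{k>\nu}\xi_k^*=(D-1)/2\Big\}.$$
Conditioning on the copies shows that this covariance is at most $\bar\alpha(n')$ in absolute value. This proves (6.4).

For $D=5$, we have $\bar\alpha(n')\lesssim n^{-2}$, and clipping bounds the error by a constant. Integrating (6.4) gives $\mathbb E|Y_\lambda^{[5]}-\beta_\lambda|^4\lesssim v_\lambda^2+n^{-2}$. Sum over $G$, using (6.3) and $\sigma_i^2\ge1/n$. ∎

**Proposition 6.4.** Let $Y$ be the preliminary estimator of the thresholding rule. Let $\Omega$ be the event that $|Y_G-\beta_G|_4\le\rho_{j,i}$ for every active $G=G_{j,i}$. There is a constant $\kappa$, depending only on $N,b,c_0,B$ and $\bar\alpha$, such that $\mathbb P(\Omega^c)\lesssim1/n$.

*Proof under (P).* There are $O(n)$ indices in active groups. Apply (6.4) to each of them with $x=2e$. Outside an event of probability
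$$\lesssim n^{-3}+n^{1-a}(\ln n)^{1+a}\lesssim n^{-1},$$
every error is at most $2e\sqrt{v_\lambda}$. By (6.3), $(\sum_Gv_\lambda^2)^{1/2}\lesssim d^{1/2}\sigma_i^2\ln n$, as required.

*Proof under (E).* Fix an active group $G$. Put $R=\lceil\ln n\rceil$ and $q=\lceil(\ln n)^{3/\theta}\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks $T_\nu$ of length $q$, the last one possibly shorter, and put
$$V_\nu=\frac1n\sum_{m\in T_\nu}\big(h_\lambda(Z_m)-\beta_\lambda\big)_{\lambda\in G}.$$
By Lemma 6.1 and (4.1),
$$|V_\nu|_2\le\Delta:=Cq\,2^{j/2+ib}/n,\qquad \Delta^2\lesssim2^{ib}/(n\ln n).$$
Let $S$ be the sum of the $V_\nu$ over odd $\nu$, or over even $\nu$. Let $S^*$ be the corresponding sum of independent copies.

*Comparison of moments.* Expand $|S|_4^{4R}$ into at most $(|G|n^4)^R$ products of $4R$ coordinates of the $V_\nu$. In each product, collect the factors by block and apply (6.1) repeatedly. Its expectation differs from that of the independent version by at most $16R\,\bar\alpha(q)\Delta^{4R}$.

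We have $\bar\alpha(q)\le\gamma e^{-c(\ln n)^3}$, while $(|G|n^4)^R=e^{O((\ln n)^2)}$. So for large $n$,
$$\mathbb E|S|_4^{4R}\le\mathbb E|S^*|_4^{4R}+\Delta^{4R}.\tag{6.5}$$

*The independent sum.* Put $v^*_\lambda=\mathrm{Var}\,S^*_\lambda$. By (6.3) and the triangle inequality, $\sum_G(v^*_\lambda)^2\lesssim d\sigma_i^4$. Also $\mathbb E(S^*_\lambda)^4\le3(v^*_\lambda)^2+\Delta^2v^*_\lambda$. Hence
$$\mathbb E|S^*|_4\lesssim d^{1/4}\sigma_i.$$
Since $|z|_2\le|z|_{4/3}$, (6.2) and (4.1) give
$$\sigma_*^2:=\sup_{|z|_{4/3}\le1}\mathrm{Var}\langle z,S^*\rangle\lesssim2^{ib}(\ln n)^{1/\theta}/n.$$

Talagrand's inequality, in the form of [19, Theorem 1.1], applies to the norm of a sum of independent centred vectors of norm at most $\Delta$. For $y>0$, it gives
$$\mathbb P\big(|S^*|_4>2\,\mathbb E|S^*|_4+\sigma_*\sqrt{2y}+4\Delta y\big)\le e^{-y}.$$
Integrating this bound and using (6.5), we obtain
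$$\big(\mathbb E|S|_4^{4R}\big)^{1/(2R)}\lesssim d^{1/2}\sigma_i^2+R\sigma_*^2+R^2\Delta^2\lesssim d^{1/2}\sigma_i^2+2^{ib}\Lambda_n/n.$$

By Minkowski's inequality, the same bound holds for $\bar Y_G-\beta_G$. For large $\kappa$, Markov's inequality then gives $\mathbb P(|\bar Y_G-\beta_G|_4>\rho_{j,i})\le e^{-4R}\le n^{-4}$. There are $O((\ln n)^2)$ active groups. ∎

Put $\vartheta=p/(4-p)$ if $p<2$, and $\vartheta=1$ if $p\ge2$. For $p<2$, we have $1/2=\vartheta/p+(1-\vartheta)/4$.

**Lemma 6.5.** Let $G=G_{j,i}$, and suppose that $|\beta_G|_p\le M_j:=M'2^{-js'}$ and $|Y_G-\beta_G|_4\le\rho$. Let $\hat\beta_G$ be given by the constrained rule, or by the thresholding rule with parameter $\rho$. Then $e=|\hat\beta_G-\beta_G|_2$ and $X=d^{1/4}\rho$ satisfy
$$e\lesssim2^{-l\min(s,s')-is'},\qquad e\lesssim X^{1-y}2^{-y(ls+is')}\quad(0\le y\le\vartheta).\tag{6.6}$$
For the thresholding rule, also $e\lesssim|\beta_G|_2$. All these bounds hold for $\hat\beta_G=0$, with $\rho=|\beta_G|_4$.

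*Proof.* We have $d^{1/2-1/p}2^{-js'}=2^{-ls-is'}$. By taking geometric means, it suffices to prove
$$e\lesssim d^{(1/2-1/p)_+}M_j,\qquad e\lesssim d^{1/4}\rho,\qquad e\lesssim M_j^\vartheta\rho^{1-\vartheta}\ \text{ if }p<2.\tag{6.7}$$
For the constrained rule and for $\hat\beta_G=0$, the error has $\ell_p$ norm at most $2M_j$ and $\ell_4$ norm at most $2\rho$. Hölder's inequality gives (6.7).

For the thresholding rule, put $P(A)=\rho^2|A|^{1/2}$. Then $|(Y-\beta)_A|_2^2\le P(A)$ for every $A\subset G$. By the minimality of $\hat A$,
$$|Y_{A\setminus\hat A}|_2^2+3P(\hat A)\le|Y_{\hat A\setminus A}|_2^2+3P(A)\le2|\beta_{G\setminus A}|_2^2+2P(\hat A)+3P(A).$$
Consequently,
$$e^2\le P(\hat A)+|\beta_{G\setminus A}|_2^2+2|Y_{A\setminus\hat A}|_2^2+2P(A)\le5|\beta_{G\setminus A}|_2^2+8P(A).$$
The choices $A=\emptyset$ and $A=G$ give $e\lesssim|\beta_G|_2$ and the first two bounds of (6.7).

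If $p<2$, the choice $A=\{\lambda:|\beta_\lambda|>t\}$ gives $e^2\lesssim M_j^pt^{2-p}+\rho^2(M_j/t)^{p/2}$. Choosing $t$ to equalize the two terms gives the third bound. ∎

**Lemma 6.6.** Let $s>(2/p-1)_+$ and $0<\varepsilon\le1$. Suppose that nonnegative numbers $e_{j,i},X_{j,i}$, $0\le i\le j$, satisfy (6.6). Define real numbers $l_*,i_*$ by $2^{l_*}=\varepsilon^{-1/(2s+1)}$ and $2^{i_*}=\varepsilon^{-1/(2s'+b_*)}$.

1. If $b_*s<s'$ and $X_{j,i}^2\lesssim\varepsilon2^{l+ib_*}(1+i+|l-l_*|)^C$ for some fixed $C$, then $\sum e_{j,i}\lesssim\varepsilon^{s/(2s+1)}$.
2. If $b_*s>s'$ and $X_{j,i}^2\lesssim\varepsilon2^{l+ib_*}$ for $i\le i_*$, then $\sum e_{j,i}\lesssim\varepsilon^{s'/(2s'+b_*)}$. If $b_*s=s'$, this holds with an extra factor $1+i_*$.

*Proof.* Put $y_0=1/(2s+1)$. The condition on $s$ gives $y_0<\vartheta$ and $s'>0$.

(1) Apart from the polynomial factor, the second bound in (6.6) is
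$$\varepsilon^{sy_0}\,2^{(l-l_*)(y_0-y)(s+1/2)}\,2^{i((1-y)b_*/2-ys')}.$$
At $y=y_0$, the coefficient of $i$ is $(b_*s-s')y_0<0$. Take $y$ slightly above $y_0$ when $l\ge l_*$, and slightly below $y_0$ otherwise. The bound then decays geometrically in $i+|l-l_*|$, which absorbs the polynomial factor.

(2) Put $\varrho=2^{-i_*s'}=\varepsilon^{s'/(2s'+b_*)}$. By the first bound in (6.6), the terms with $i>i_*$ sum to $O(\varrho)$.

For $i\le i_*$, we have $X_{j,i}\lesssim x2^{l/2}$ and $2^{-ls-is'}=x'2^{-ls}$, where
$$x=\varrho\,2^{(i-i_*)b_*/2},\qquad x'=\varrho\,2^{-(i-i_*)s'}.$$
Use $y=0$ when $x2^{l/2}\le x'2^{-ls}$, and $y=\vartheta$ otherwise. The two geometric series in $l$ sum to
$$\lesssim x^{1-y_0}(x')^{y_0}=\varrho\,2^{(i-i_*)(b_*s-s')y_0}.$$
Now sum over $i\le i_*$. ∎

We next prepare the lower bounds. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(0,1/2)$ and equal to $1$ on $[1/8,3/8]$. Let $J_k=[x_k,x_k+h)$, $1\le k\le K$, be disjoint subintervals of $[0,1]$. Put
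$$\varphi_k^+(x)=\varphi\Big(\frac{x-x_k}h\Big),\qquad\varphi_k^-(x)=\varphi\Big(\frac{x-x_k}h-\frac12\Big),$$
$$\pi_k=\min_\pm\int w\varphi_k^\pm,\qquad \pi=\sum_k\pi_k,\qquad\chi_k^\pm=\frac{\pi_k\varphi_k^\pm}{\int w\varphi_k^\pm}.$$
Then $0<\pi_k\le\frac12\int_{J_k}w$, so $\pi\le1/2$. Also $0\le\chi_k^\pm\le\varphi_k^\pm$ and $\int w\chi_k^\pm=\pi_k$. For $t\in[-1/4,1/4]^K$, put
$$u_t=1+\sum_kt_k(\chi_k^+-\chi_k^-),\qquad f_t=u_t\Big/\int u_t.$$
Since $\int wu_t=1$, the density (1.1) associated with $f_t$ is $wu_t$.

**Lemma 6.7.** Let $L\le n$ be a positive integer such that $L=1$ or $2\pi\le\bar\alpha(L)$. There is a constant $\epsilon_0\in(0,1/4]$ with the following property. For each $t$ satisfying
$$|t|_\infty\le\epsilon_0,\qquad h^{1/p-s}|t|_p\le\epsilon_0,\tag{6.8}$$
there is a law in $\mathcal M$ with $f=f_t$, and the resulting laws $\mathbb P_t$ of $(Z_1,\dots,Z_n)$ satisfy
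$$1+\chi^2(\mathbb P_{t'},\mathbb P_t)\le\exp\Big(\frac{32n}L\sum_k\pi_k(t_k-t_k')^2\Big).\tag{6.9}$$
If a positive vector $\delta$ satisfies (6.8) and $n\pi_k\delta_k^2\lesssim L$ for all $k$, then every estimator satisfies $R_n(\hat f)\gtrsim h|\delta|_2^2$.

*Proof.* The bumps have disjoint supports, so
$$\omega_N(u_t,x)_p\lesssim\min(1,(x/h)^N)\,h^{1/p}|t|_p.$$
Thus (6.8), with $\epsilon_0$ small, gives $f_t\in B^s_{p,r}(M)$ and $f_t\le B$.

*The process.* Define $\eta$ by $(1-\eta)^L=1-\pi$. Then $L\eta\le-\ln(1-\pi)\le2\pi$. Let $(W_m)_{m\in\mathbb Z}$ be independent marks with
$$\mathbb P(W_m=0)=1-\eta,\qquad\mathbb P\big(W_m=(k,\pm)\big)=\eta\,\frac{\pi_k}\pi\Big(\frac12\pm t_k\Big).$$
Let the state $H_m$ be the latest nonzero mark among $W_{m-L+1},\dots,W_m$, or $0$ if there is none. Using independent uniform variables, draw $Z_m$ from the density $g_{H_m}$, where
$$g_{k,\pm}=\frac{w\chi_k^\pm}{\pi_k},\qquad g_0=\frac{w\big(1-\frac12\sum_k(\chi_k^++\chi_k^-)\big)}{1-\pi}.$$
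The process is stationary. State $0$ has probability $1-\pi$, and state $(k,\pm)$ has probability $\pi_k(1/2\pm t_k)$. Hence the marginal density is $wu_t$.

*Mixing.* We have $\alpha_m=0$ for $m\ge L$. If all marks at times $\le0$ are replaced by $0$ in the definition of $(Z_m)_{m\ge1}$, that sequence becomes independent of the past. The replacement changes it with probability at most $\pi$. So $\alpha_m\le2\pi\le\bar\alpha(m)$ for $1\le m<L$.

*Divergence.* The densities $g_0$ and $g_{k,\pm}$ do not depend on $t$. The sample is therefore obtained from at most $2n$ marks by a randomization that does not depend on $t$. For one mark, the $\chi^2$ divergence is at most
$$\frac{8\eta}{\pi}\sum_k\pi_k(t_k-t_k')^2\le\frac{16}L\sum_k\pi_k(t_k-t_k')^2.$$
Tensorization and data processing give (6.9).

*Risk.* Put $\tau_k=\varphi_k^+-\varphi_k^-$, so that $\int\tau_k=0$ and $\|\tau_k\|_2^2\le h$. One of the functions $\chi_k^\pm$ equals $\varphi_k^\pm$, and $\int u_t\le5/4$. Hence
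$$\operatorname{sign}(t_k)\int f_t\tau_k\ge|t_k|h/5.\tag{6.10}$$
Let $t_k=\pm\delta_k$, with independent uniform signs. Whenever $\int\hat f\tau_k$ does not have the sign of $t_k$, we have $\int_{J_k}(\hat f-f_t)^2\ge h\delta_k^2/25$.

By (6.9), two laws that differ in one sign have bounded $\chi^2$ divergence. The two error probabilities of any test between them sum to at least $1/(2(1+\chi^2))$; see [20, Chapter 2]. Averaging over the signs and summing over $k$ proves the last claim. ∎

### 6.2. Proofs of the Main Results

Both $\int u$ and the denominator of (4.3) are at least $1/B$, and they differ by at most $\|\tilde u-u\|_2$. Hence $\|\hat f-f\|_2\lesssim\|\hat u-u\|_2$. By Lemma 6.1(2) and orthonormality within each level,
$$\|\hat f-f\|_2\lesssim\sum_j\Big(\sum_i|(\hat\beta-\beta)_{G_{j,i}}|_2^2\Big)^{1/2}\le\sum_{j,i}|(\hat\beta-\beta)_{G_{j,i}}|_2.\tag{6.11}$$

**Inactive groups.** For these, (6.6) holds with $X_{j,i}^2=d^{1/2}|\beta_G|_4^2$. The two bounds of Lemma 6.1(3) give $|\beta_\lambda|^2\lesssim2^{-j}2^{-2j(s-1/p)_+}$. Since (4.1) fails,
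$$X_{j,i}^2\lesssim\frac{2^{l+ib}}n(\ln n)^{1+6/\theta}\,2^{-2j(s-1/p)_+},\qquad l+i(1+b)>\log_2\frac n{(\ln n)^{1+6/\theta}}.$$

If $s>1/p$, the last factor in the first bound is at most a negative power of $n$. Therefore
$$X_{j,i}^2\lesssim2^{l+ib}/n.\tag{6.12}$$
For any $s>0$ and $\varepsilon\ge1/n$, we have $l_*\le(\log_2n)/(2s+1)$, and so $i+|l-l_*|\gtrsim\ln n$.

It follows that, for $1/n\le\varepsilon\le1$, inactive groups always meet the condition on $X_{j,i}$ in Lemma 6.6(1). They meet the condition in Lemma 6.6(2) when $s>1/p$.

**Proof of Theorem 5.1.** Put $e_{j,i}^2=\mathbb E|(\hat\beta-\beta)_{G_{j,i}}|_2^2$. On an active group, apply Lemma 6.5 with $\rho=|Y_G-\beta_G|_4$. By Jensen's inequality and Proposition 6.3, (6.6) holds with
$$X_{j,i}^2=d\sigma_i^2=2^{l+ib_*}(1+i)^{1/\theta}/n.$$
By (6.11) and Minkowski's inequality, the square root of the MISE is $\lesssim\sum e_{j,i}$.

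Part 1 follows from Lemma 6.6(1) with $\varepsilon=1/n$. Part 2 follows from Lemma 6.6(2) with $\varepsilon=(\ln n)^{1/\theta}/n$, because $i_*\lesssim\ln n$. ∎

**Proof of Theorem 5.2.** Both $\hat f^H$ and $f$ are bounded, so $\Omega^c$ contributes $O(1/n)$ to the MISE. On $\Omega$, put $e_{j,i}=|(\hat\beta-\beta)_{G_{j,i}}|_2$. For active groups, Lemma 6.5 gives (6.6) with
$$X_{j,i}^2=\kappa\,\frac{2^{l+ib_*}}n\times\begin{cases}(1+i)^{1/\theta}+2^{-l/2}\Lambda_n&\text{under (E)},\\ \ln n&\text{under (P)}.\end{cases}\tag{6.13}$$

*Part 1.* Under (P), apply Lemma 6.6(1) with $\varepsilon=\ln n/n$. Under (E), take $\varepsilon=1/n$. If $l\ge l_*/2$, then $2^{-l/2}\Lambda_n\lesssim1$. Otherwise $\Lambda_n\lesssim|l-l_*|^{1+1/\theta}$. So Lemma 6.6(1) applies again.

*Part 2 and the first claim of part 3.* Take $\varepsilon=\Lambda_n/n$. Since $i_*\lesssim\ln n$, (6.13) gives $X_{j,i}^2\lesssim\varepsilon2^{l+ib_*}$ for $i\le i_*$. Apply Lemma 6.6(2). When $b_*s=s'$, its exponent equals $s/(2s+1)$.

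*The case (E), $b=1$, $p=2$.* The bound $e_{j,i}\lesssim|\beta_{G_{j,i}}|_2$ gives $\sum_ie_{j,i}^2\lesssim2^{-2js}$. For $2^j\le n$, the bound $e_{j,i}\lesssim X_{j,i}$, together with (6.12) and (6.13), gives
$$\sum_ie_{j,i}^2\lesssim\frac{2^j}n\sum_{i=0}^j\big((1+i)^{1/\theta}+2^{-(j-i)/2}\Lambda_n\big)\lesssim\frac{2^j\Lambda_n}n.$$
The first inequality of (6.11) now yields
$$\|\hat f^H-f\|_2\lesssim\sum_j\min\big\{2^{-js},(2^j\Lambda_n/n)^{1/2}\big\}\lesssim(\Lambda_n/n)^{s/(2s+1)}.\qquad∎$$

**Proof of Theorem 5.3.** Throughout, $\epsilon>0$ is a sufficiently small constant.

*The general bound.* Take $L=1$ and $h=1/\lceil n^{1/(2s+1)}\rceil$. At least half of the cells of the regular partition with mesh $h$ satisfy $\int_Jw\le2h$. Use these cells as the $J_k$, with $\delta_k=\epsilon h^s$. Then (6.8) holds and $n\pi_k\delta_k^2\le1$. Lemma 6.7 gives $R_n\gtrsim h^{2s}$.

For the remaining parts, we may assume $x_0<1$ by symmetry. Take
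$$J_k=[x_0+(k-1)h,\ x_0+kh),\qquad L=\big\lfloor\epsilon_1h^{-(1+b)/a}(\ln n)^{1/\theta}\big\rfloor,$$
where $\epsilon_1>0$ is a small constant. In each case below, $h$ is a negative power of $n$ up to logarithms, and $1\le L\le n$ for large $n$.

We must check that $2\pi\le\bar\alpha(L)$. Under (P), we shall have $\pi\le C_0h^{1+b}$, while $\bar\alpha(L)\ge\gamma\epsilon_1^{-a}h^{1+b}$. Under (E), we shall have $\pi\le C_0h$, while $\bar\alpha(L)\ge\gamma n^{-c\epsilon_1^\theta}$. In both cases the condition holds for small $\epsilon_1$ and large $n$.

*Part 1.* Take $K=1$ and $\delta=\epsilon h^{s-1/p}$. Then (6.8) holds and $\pi\le C_0h^{1+b}$. Moreover,
$$n\pi\delta^2/L\lesssim\epsilon^2nh^{2s'+b_*}(\ln n)^{-1/\theta}.\tag{6.14}$$
Choose $h^{2s'+b_*}=(\ln n)^{1/\theta}/n$. Lemma 6.7 gives $R_n\gtrsim h\delta^2=\epsilon^2h^{2s'}$.

*Part 2.* Keep $K=1$ and $\delta=\epsilon h^{s-1/p}$, but choose $h^{2s'+b_*}=\Lambda_n/n$. By (6.9) and (6.14), for small $\epsilon$,
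$$1+\chi^2(\mathbb P_\delta,\mathbb P_0)\le n^{\zeta/2}.$$
Here $f_0\equiv1$. By (6.10), $\Gamma=\|f_\delta-1\|_2$ satisfies $\Gamma^2\gtrsim h^{2s'}$.

Let $F=\{\|\hat f-1\|_2\ge\Gamma/2\}$. The hypothesis and Markov's inequality give $\mathbb P_0(F)\lesssim n^{-\zeta}$. By Cauchy–Schwarz, $\mathbb P_\delta(F)\lesssim n^{-\zeta/4}$. Outside $F$ we have $\|\hat f-f_\delta\|_2\ge\Gamma/2$. Hence $R_n\gtrsim h^{2s'}$.

*Part 3.* Take
$$h=(\Lambda_n/n)^{1/(2s+1)},\qquad K=\lfloor h^{-1/2}\rfloor,\qquad\delta_k^2=\frac{\epsilon^2L}{nkh^2}.$$
By (2.3), $\pi_k\le C_0kh^2$. Therefore $\pi\le C_0h$ and $n\pi_k\delta_k^2\lesssim L$. Since $\sum_{k\le K}1/k\asymp\ln n$,
$$h|\delta|_2^2\asymp\frac{\epsilon^2\Lambda_n}{nh}=\epsilon^2h^{2s},\qquad|\delta|_\infty^2\lesssim\frac{h^{2s-1}}{\ln n}\to0.$$
Thus (6.8) holds, and Lemma 6.7 gives $R_n\gtrsim h^{2s}$.

*Joint densities.* Let $K=1$, $b\ge1$, and let $w$ be bounded. Each $\varphi_1^\pm$ equals $1$ on a set of measure $h/4$. By (2.1), $w\ge c_0(h/8)^b$ on at least half of that set. Hence $\pi\gtrsim h^{1+b}$.

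We also have $g_0\le2\|w\|_\infty$ and $g_{1,\pm}\le C_0h^b/\pi$. Given the states, $Z_0$ and $Z_m$ are independent, and each of the two states is nonzero with probability $\pi$. The joint density is therefore
$$\lesssim1+h^b+h^{2b}/\pi\lesssim1+h^{b-1}\lesssim1.$$
So the processes used in parts 1 and 2 lie in the restricted class. ∎
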